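\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\biboptions{authoryear}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal N}
\newcommand{\tod}{\xrightarrow{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Drift estimation in the CKLS model without ergodic theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $r$ solve $dr_t=(a-br_t)\,dt+\sigma r_t^\beta\,dW_t$ with $a,b,\sigma>0$
and $\beta\in(\frac12,1)$. Mishura, Ralchenko and Dehtiar showed that the
maximum likelihood estimator of $(a,b)$ from a continuously observed path is
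strongly consistent and asymptotically normal. We give a short proof from
It\^o's formula and the exponential martingale. It uses neither the ergodic
theorem nor the Markov property, and it needs no boundary classification and
no bounds on the moments of $r_t$. The strong consistency of their second
estimator is recovered by the same method.
\end{abstract}

\begin{keyword}
CKLS model \sep maximum likelihood \sep strong consistency \sep
asymptotic normality \sep Lyapunov function
\MSC[2020] 60H10 \sep 62F12 \sep 62M05
\end{keyword}

\end{frontmatter}

\section{Introduction}

This note concerns the interest rate model of \citet{CKLS},
\begin{equation}\label{equ:sde}
dr_t=(a-br_t)\,dt+\sigma r_t^\beta\,dW_t,
\end{equation}
driven by a Wiener process $W$ and started from a constant $r_0>0$. The path
is observed on $[0,T]$, the parameters $\sigma$ and $\beta$ are given, and
$(a,b)$ is to be estimated.

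For the Cox--Ingersoll--Ross process ($\beta=\frac12$), the behavior of the
maximum likelihood estimator as $T\to\infty$ was described by
\citet{BK12,BK13}. For $\beta\in(\frac12,1)$, its strong consistency and
asymptotic normality are the main result of \citet[Thms.~3.2 and~3.3]{MRD}.
Their proof rests on the Yamada--Watanabe theorem, Feller's test, the ergodic
theorem for diffusions, and the strong law and central limit theorem for
martingales. Most of the difficulty lies in the ergodic theorem. To prove it
one usually establishes positive recurrence, cuts the path into independent
cycles by the strong Markov property, and identifies the mean occupation
measure of a cycle; see e.\,g.\ \citet{LLL} for this method. The recent papers
on \eqref{equ:sde} by \citet{NS} and \citet{PR} also obtain the limits of time
averages from the ergodic theorem.

Here the same result is proved without invoking any of these five theorems.
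We apply It\^o's formula to the function $U$ in the exponent of the stationary
density. Its martingale part is a linear combination of the two score
martingales, and near $0$ and $\infty$ its drift is negative and of the same
order as their quadratic variation per unit time. This one identity gives
positivity of $r$, the law of large numbers for the score, and a sharp upper
bound for one time average. Every other average that we need is then bounded
from above by comparison with a function of compact support. Apart from the
local solvability of equations with locally Lipschitz coefficients, the tools
are It\^o's formula, the maximal inequality for supermartingales, and
characteristic functions.

The separate devices are known. For Lyapunov functions see \citet{Khas}, and
for pathwise bounds from exponential martingales see \citet{Mao}. The identity
for $U$ appears in \citet[Eq.~(3.4)]{NS}, where it serves to approximate the
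score from discrete data. The derivation of a strong law from the Poisson
equation is presented, on a torus, in \citet[Sect.~4.2]{MST}. Closest in
method is \citet{LP}, who combine a Lyapunov function with compactly supported
test functions. They identify the limits of empirical measures as invariant
distributions, and treat functions that are negligible relative to the
Lyapunov bound. The comparison in Proposition~\ref{prop:avg} below avoids the
identification step and admits functions of the same order as the bound, which
is why $U$ alone suffices. Finally, the error representation
\eqref{equ:error} is that of \citet{MRD}, and the stopping argument for the
normal limit is standard, cf.\ \citet[Ch.~1]{Kut}.

Section~\ref{sec:prel} treats the long-time behavior of the path.
Section~\ref{sec:mle} completes the proof of the main result.
Section~\ref{sec:alt} is a supplement on the second estimator of \citet{MRD}.

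\section{Preliminaries}\label{sec:prel}

\begin{asm}
The constants $a,b,\sigma,r_0$ are positive and $\beta\in(\frac12,1)$.
\end{asm}

All functions are defined on $(0,\infty)$, and compact sets are subsets of
this interval. The coefficients of \eqref{equ:sde} are locally Lipschitz
there. Hence a unique strong solution exists up to $\zeta=\lim_n\tau_n$, where
$\tau_n$ is its exit time from $(1/n,n)$. For $T<\zeta$ put
\[
\theta=\begin{pmatrix}a\\b\end{pmatrix},\quad
\varphi(x)=x^{-\beta}\begin{pmatrix}1\\-x\end{pmatrix},\quad
M_T=\int_0^T\!\varphi(r_t)\,dW_t,\quad
I_T=\int_0^T\!\varphi\varphi^\top(r_t)\,dt .
\]
Further, let
\[
U(x)=\frac{a\,x^{1-2\beta}}{2\beta-1}+\frac{b\,x^{2-2\beta}}{2-2\beta},\qquad
q(x)=Ge^{-2U(x)/\sigma^2},\qquad p_\infty(x)=x^{-2\beta}q(x).
\]
The function $U$ is positive and tends to infinity at $0$ and at $\infty$, and
$q$ vanishes at both ends faster than any power. We choose $G$ so that
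$p_\infty$ is a probability density. It is the stationary density of $r$, but
only the formula above will be used. Write
\[
\pi(f)=\int_0^\infty f(x)p_\infty(x)\,dx,\qquad
A_T(f)=\frac1T\int_0^Tf(r_t)\,dt .
\]

For $u\in C^2$ and $T<\zeta$, It\^o's formula reads
\begin{equation}\label{equ:ito}
u(r_T)=u(r_0)+\int_0^TLu(r_t)\,dt+\sigma\int_0^Tu'(r_t)r_t^\beta\,dW_t,
\end{equation}
where, since $U'(x)=-(a-bx)x^{-2\beta}$,
\begin{equation}\label{equ:L}
Lu=(a-bx)u'+\frac{\sigma^2}2x^{2\beta}u''=\frac{\sigma^2}{2p_\infty}\,(qu')'.
\end{equation}
In particular, $\pi(Lu)=0$ if $u$ is a linear combination of powers. Thus the
function
\begin{equation}\label{equ:h}
h(x):=-LU(x)=\frac{(a-bx)^2}{x^{2\beta}}-\frac{\sigma^2\beta a}{x}
+\sigma^2\Bigl(\beta-\frac12\Bigr)b
\end{equation}
satisfies $\pi(h)=0$. We have $|\varphi(x)|^2=(1+x^2)x^{-2\beta}\ge1$, and the
ratio $h/|\varphi|^2$ tends to $a^2$ at $0$ and to $b^2$ at $\infty$. So there
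are constants $c,C>0$ such that
\begin{equation}\label{equ:hbound}
h\ge c|\varphi|^2\ \text{ outside a compact set},\qquad
h\ge c|\varphi|^2-C\ \text{ everywhere}.
\end{equation}

\begin{lem}\label{lem:exp}
Let $\psi$ be a continuous scalar or vector function and
$N_T=\int_0^T\psi(r_t)\,dW_t$. Then a.\,s., for every $\eps>0$,
\[
\sup_{T<\zeta}\Bigl(|N_T|-\eps\int_0^T|\psi(r_t)|^2dt\Bigr)<\infty .
\]
\end{lem}

\begin{proof}
It is enough to treat scalar $\psi$ and a fixed rational $\eps$. For either
sign, the process $Z=\exp\{\pm2\eps N-2\eps^2\langle N\rangle\}$ stopped at
$\tau_n$ is a positive local martingale with $Z_0=1$, hence a supermartingale.
Therefore $\Prob(\sup_{T<\tau_n}Z_T>K)\le1/K$. Letting $n\to\infty$ and then
$K\to\infty$ shows that $Z$ is a.\,s.\ bounded on $[0,\zeta)$. Now take
logarithms.
\end{proof}

\begin{prop}\label{prop:path}
Almost surely $\zeta=\infty$, so that $r$ is defined and positive at all
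times. Moreover,
\[
\lim_{T\to\infty}\frac{M_T}{T}=0,\qquad
\limsup_{T\to\infty}A_T(h)\le0\qquad\text{a.\,s.}
\]
\end{prop}

\begin{proof}
Since $U'(x)x^\beta=-\theta^\top\varphi(x)$, formula \eqref{equ:ito} with
$u=U$ becomes
\begin{equation}\label{equ:key}
U(r_T)+\int_0^Th(r_t)\,dt=U(r_0)-\sigma\theta^\top M_T,\qquad T<\zeta .
\end{equation}
Bound $h$ from below by \eqref{equ:hbound}, and $|M_T|$ from above by
Lemma~\ref{lem:exp} with $\eps=c/(2\sigma|\theta|)$. For an a.\,s.\ finite
random variable $\xi$ we get
\[
U(r_T)+\frac c2\int_0^T|\varphi(r_t)|^2dt\le CT+\xi,\qquad T<\zeta .
\]
If $\zeta$ were finite, this would contradict $U(r_{\tau_n})\to\infty$. Hence
$\zeta=\infty$, and $\limsup A_T(|\varphi|^2)\le2C/c$. Lemma~\ref{lem:exp} now
gives $\limsup|M_T|/T\le2C\eps/c$ for every $\eps>0$, so $M_T/T\to0$. To
obtain the last claim, divide \eqref{equ:key} by $T$ and use $U\ge0$.
\end{proof}

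An upper bound for this one average determines the limits of the others.

\begin{prop}\label{prop:avg}
Let $H$ be a continuous function with $\pi(|H|)<\infty$, $\pi(H)=0$ and
$\limsup_{T\to\infty}A_T(H)\le0$ a.\,s. Let $f$ be continuous, and suppose
that $1+|f|\le KH$ outside a compact set for some $K>0$. Then
$A_T(f)\to\pi(f)$ a.\,s.
\end{prop}

\begin{proof}
The functions $\pm(f-\pi(f))-1/k$, $k=1,2,\dots$, satisfy the same hypothesis
as $f$, with a larger $K$. So it suffices to show that $\pi(f)<0$ implies
$\limsup A_T(f)\le0$ a.\,s.

Put $F=f-KH$. Its positive part $F^+$ has compact support, and
$\pi(F^+)<\pi(F^-)$ because $\pi(F)=\pi(f)<0$. By monotone convergence, some
continuous compactly supported $\chi$ with $0\le\chi\le1$ satisfies
$\pi(\chi F^-)>\pi(F^+)$. Multiply $\chi$ by a constant in $[0,1)$ to make
this an equality. Then $g=F^+-\chi F^-$ is continuous, has compact support, and
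\[
f\le KH+g,\qquad \pi(g)=0 .
\]

It remains to check that $A_T(g)\to0$. Take $u\in C^2$ with
\[
u'(x)=\frac{2}{\sigma^2q(x)}\int_0^xg(y)p_\infty(y)\,dy .
\]
By \eqref{equ:L}, $Lu=g$. Since $\pi(g)=0$, the derivative $u'$ has compact
support, so $u(x)$ and $u'(x)x^\beta$ are bounded. The stochastic integral in
\eqref{equ:ito} is then $o(T)$ a.\,s.\ by Lemma~\ref{lem:exp}, and dividing
\eqref{equ:ito} by $T$ gives $A_T(g)\to0$.
\end{proof}

\begin{cor}\label{cor:info}
As $T\to\infty$, the matrix $I_T/T$ converges a.\,s.\ to the positive definite
matrix
\[
\Sigma=\pi(\varphi\varphi^\top)=
\begin{pmatrix}
\pi(x^{-2\beta})&-\pi(x^{1-2\beta})\\[2pt]
-\pi(x^{1-2\beta})&\pi(x^{2-2\beta})
\end{pmatrix}.
\]
\end{cor}

\begin{proof}
By Proposition~\ref{prop:path} we may take $H=h$ in
Proposition~\ref{prop:avg}. Each entry $f$ of $\varphi\varphi^\top$ satisfies
$1+|f|\le2|\varphi|^2\le2h/c$ outside a compact set, which gives the
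convergence. For $\lambda\ne0$ we have
$\lambda^\top\Sigma\lambda=\pi\bigl(x^{-2\beta}(\lambda_1-\lambda_2x)^2\bigr)>0$.
\end{proof}

\section{Maximum likelihood estimation of the drift}\label{sec:mle}

\subsection{Joint estimation of $a$ and $b$}

The estimator is defined as the maximizer over $\vartheta\in\R^2$ of the
Girsanov log-likelihood
\begin{equation}\label{equ:lik}
\frac1{\sigma^2}\Bigl(\vartheta^\top S_T-\frac12\vartheta^\top I_T\vartheta\Bigr),
\qquad S_T=\int_0^T\varphi(r_t)r_t^{-\beta}\,dr_t .
\end{equation}
The matrix $I_T$ is a.\,s.\ positive definite for all $T>0$. Indeed,
$\lambda^\top I_T\lambda=0$ with $\lambda\ne0$ would make $r$ constant on
$[0,T]$, whereas its quadratic variation is positive. So the maximizer is
$\hat\theta_T=(\hat a_T,\hat b_T)^\top=I_T^{-1}S_T$; written in coordinates,
this is the estimator of \citet{MRD}. By \eqref{equ:sde},
$S_T=I_T\theta+\sigma M_T$, whence
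\begin{equation}\label{equ:error}
\hat\theta_T-\theta=\sigma\,(I_T/T)^{-1}\,M_T/T .
\end{equation}

\begin{thm}\label{th:consist}
$\hat\theta_T\to\theta$ a.\,s.\ as $T\to\infty$.
\end{thm}

\begin{proof}
In \eqref{equ:error}, $(I_T/T)^{-1}\to\Sigma^{-1}$ a.\,s.\ by
Corollary~\ref{cor:info}, and $M_T/T\to0$ a.\,s.\ by
Proposition~\ref{prop:path}.
\end{proof}

\begin{thm}\label{th:normal}
$\sqrt T\,(\hat\theta_T-\theta)\tod\Normal(0,\sigma^2\Sigma^{-1})$ as
$T\to\infty$.
\end{thm}

\begin{proof}
Fix $\lambda\in\R^2$, and put $N=\lambda^\top M$ and
$s=\lambda^\top\Sigma\lambda$. For $T>0$ let
\[
\rho_T=T\wedge\inf\{t:\langle N\rangle_t\ge(s+1)T\},\qquad
Y_T=\exp\Bigl\{\frac{iN_{\rho_T}}{\sqrt T}
+\frac{\langle N\rangle_{\rho_T}}{2T}\Bigr\}.
\]
The local martingale $t\mapsto\exp\{iN_t/\sqrt T+\langle N\rangle_t/(2T)\}$ is
bounded in modulus by $e^{(s+1)/2}$ up to time $\rho_T$, so $\E Y_T=1$. By
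Corollary~\ref{cor:info}, $\langle N\rangle_T/T\to s$ a.\,s. Hence, a.\,s.,
$\rho_T=T$ for all large $T$, and $Y_T-e^{s/2}e^{iN_T/\sqrt T}\to0$. Bounded
convergence yields $\E e^{iN_T/\sqrt T}\to e^{-s/2}$. As $\lambda$ is
arbitrary,
\begin{equation}\label{equ:clt}
M_T/\sqrt T\tod\Normal(0,\Sigma).
\end{equation}
The theorem follows from \eqref{equ:error}, Corollary~\ref{cor:info} and
Slutsky's lemma.
\end{proof}

\subsection{Estimation of one parameter when the other is known}

Let $\check a_T$ maximize \eqref{equ:lik} when $b$ is known, and let
$\check b_T$ do so when $a$ is known. The next statement is
\citet[Thms.~3.4 and~3.5]{MRD}.

\begin{thm}
Both $\check a_T$ and $\check b_T$ are strongly consistent, and
\[
\sqrt T(\check a_T-a)\tod\Normal(0,\sigma^2/\Sigma_{11}),\qquad
\sqrt T(\check b_T-b)\tod\Normal(0,\sigma^2/\Sigma_{22}).
\]
\end{thm}

\begin{proof}
The gradient of \eqref{equ:lik} is
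$\sigma^{-2}(\sigma M_T-I_T(\vartheta-\theta))$. So the two errors equal
$\sigma(M_T)_j/(I_T)_{jj}$, $j=1,2$. Apply Proposition~\ref{prop:path},
Corollary~\ref{cor:info} and \eqref{equ:clt}.
\end{proof}

\begin{remark}
The proofs above also cover $\beta=\frac12$ with $2a>\sigma^2$, and $\beta=1$.
Take $U=bx-a\log x$ and $U=a/x+b\log x$ respectively, plus a constant that
makes $U$ positive. Formulas \eqref{equ:L} and \eqref{equ:h} persist, and
$U\to\infty$ at both ends. The limits of $h/|\varphi|^2$ at $0$ and $\infty$
are $a(a-\sigma^2/2)$ and $b^2$ in the first case, and $a^2$ and
$b(b+\sigma^2/2)$ in the second, so \eqref{equ:hbound} holds. The function $q$
is proportional to $x^{2a/\sigma^2}e^{-2bx/\sigma^2}$, respectively to
$x^{-2b/\sigma^2}e^{-2a/(\sigma^2x)}$. Hence $\pi(|\varphi|^2)<\infty$ and
$qU'\to0$ at both ends, which gives $\pi(|h|)<\infty$ and $\pi(h)=0$.
\end{remark}

\section{The alternative estimator of the drift}\label{sec:alt}

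We return to $\beta\in(\frac12,1)$. The second estimator of
\citet[Sect.~4]{MRD} can be written as
\[
\tilde b_T=\frac{\sigma^2(1-\beta)A_T(x)}
{A_T(x^{3-2\beta})-A_T(x)A_T(x^{2-2\beta})},\qquad
\tilde a_T=\tilde b_T\,A_T(x).
\]
It involves powers that grow faster than $h$, so we apply
Proposition~\ref{prop:avg} with a larger $H$. This takes one routine moment
bound. Such bounds, and the test functions $x$ and $x^{3-2\beta}$, are also
used in \citet[Lemmas~4.2 and~4.5]{PR}.

\begin{lem}\label{lem:powers}
If $0\le\mu\le2$, then $A_T(x^\mu)\to\pi(x^\mu)$ a.\,s.\ as $T\to\infty$.
\end{lem}

\begin{proof}
The function $H=h-L(x^2)$ satisfies $\pi(H)=0$, tends to infinity at $0$, and
is asymptotic to $2bx^2$ at $\infty$. By \eqref{equ:ito},
\[
A_T(H)\le A_T(h)+\frac{r_0^2+2\sigma N_T}{T},\qquad
N_T=\int_0^Tr_t^{1+\beta}\,dW_t .
\]
In view of Propositions~\ref{prop:path} and~\ref{prop:avg}, we only need
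$N_T/T\to0$ a.\,s. For some constant $C_1>0$,
\[
L(x^4)=4ax^3-4bx^4+6\sigma^2x^{2+2\beta}\le C_1-x^{2+2\beta}.
\]
Take expectations in \eqref{equ:ito} with $u=x^4$ at time $T\wedge\tau_n$, and
let $n\to\infty$. This gives $\E\langle N\rangle_T\le r_0^4+C_1T$. By Doob's
$L^2$ inequality, the series $\sum_{k\ge0}4^{-k}\sup_{T\le2^k}N_T^2$ has finite
mean. So its terms tend to zero a.\,s., and $N_T/T\to0$.
\end{proof}

\begin{thm}
$(\tilde a_T,\tilde b_T)\to(a,b)$ a.\,s.\ as $T\to\infty$.
\end{thm}

\begin{proof}
The equality $\pi(Lu)=0$ for $u=x$ and for $u=x^{3-2\beta}$ gives
\[
a=b\,\pi(x),\qquad
b\,\pi(x^{3-2\beta})-a\,\pi(x^{2-2\beta})=\sigma^2(1-\beta)\pi(x).
\]
By Lemma~\ref{lem:powers}, the denominator of $\tilde b_T$ therefore tends to
$\sigma^2(1-\beta)\pi(x)/b>0$. Hence $\tilde b_T\to b$ and
$\tilde a_T\to b\,\pi(x)=a$.
\end{proof}

\end{document}
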